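# Selection Intensity and the Lifetime of Coexistence in Multi-Strategy Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether stronger selection prolongs the coexistence of more than two strategies in a well-mixed population of size $N$. The mean time to the first extinction is measured by its exponential rate $\Lambda(w)$, taken as $N\to\infty$ at fixed selection intensity $w$. For the frequency-dependent Moran, linear Moran and local update processes, we prove that $\Lambda$ is strictly increasing whenever the replicator equation has a globally stable interior fixed point. The Fermi process behaves differently. For every three-strategy game with an interior evolutionarily stable state, an explicit number $\Gamma$ governs strong selection. If $\Gamma<1$, then $\Lambda=Lw+O(1)$, with $L$ given in closed form and no assumption of detailed balance. If $\Gamma=1$, then $\Lambda$ has order $\sqrt w$. If $\Gamma>1$, it stays bounded. Finally, we exhibit games that are globally stable for the replicator equation, though not evolutionarily stable, in which the Fermi exponent is positive but decays as $w^{-1+o(1)}$.

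## I. Introduction & Models

Frequency-dependent selection can hold several strategies in stable coexistence [1]. In a finite population this state is only metastable, because a large demographic fluctuation eventually removes one of them. The balance between the two effects is set by the selection intensity $w$ [2].

For two strategies the lifetime of coexistence is well understood [3,4]. Assaf and Mobilia [4] computed it by the WKB method for anti-coordination games under four update rules. They found the same picture in each case: the exponent of the mean fixation time grows with $w$. For the Fermi rule it is exactly linear in $w$. They also noted that, for this rule, the linear-noise approximation happens to reproduce the WKB action. Here we ask which of these properties survive when more strategies are present.

Consider $N$ individuals and $s$ strategies, with frequencies $x$ in the simplex $\Delta$. The payoff matrix is $A=(a_{ij})$, the payoffs are $\Pi_i=(Ax)_i$, and the fitnesses are $f_i=1-w+w\Pi_i$, with mean $\bar f=\sum_i x_if_i$. An individual of type $j$ is replaced by one of type $i$ at rate $T_{ij}=x_ix_jr_{ij}$. The four rules of Ref. [4] are

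$$r_{ij}=\frac{f_i}{\bar f},\qquad \frac{1+f_i-\bar f}{2},\qquad \frac{1+f_i-f_j}{2},\qquad \frac1{1+e^{f_j-f_i}}. \tag{1}$$

They define the frequency-dependent Moran (fMP), linear Moran (LMP), local update (LUP) and Fermi (FP) processes. We call $w>0$ *admissible* if the numerators in (1) are positive on $\Delta$. For the FP every $w>0$ is admissible.

We assume an interior fixed point $x^*$, at which all payoffs are equal, and write $y=x-x^*$. It is an evolutionarily stable state (ESS) if $y\cdot Ay<0$ for $y\ne0$. Let $T$ be the first time at which some strategy is absent, and let $x_N^*$ be a state nearest to $x^*$. Define

$$\Lambda_-=\liminf_{N\to\infty}\frac1N\ln \mathbb E_{x_N^*}T,\qquad \Lambda_+=\limsup_{N\to\infty}\frac1N\ln\max_x\mathbb E_xT. \tag{2}$$

An estimate for $\Lambda$ means that it holds for both. For the two-strategy FP, Ref. [4] gives

$$\Lambda(w)=\tfrac w2\,(a_{12}+a_{21}-a_{11}-a_{22})\min(x_1^*,x_2^*)^2. \tag{3}$$

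Several earlier works bear on the question. In small two-strategy populations, conditional fixation times can vary non-monotonically with $w$, although in coexistence games they diverge as $w\to\infty$ [5]. With three strategies, rankings by abundance can change with $w$ [6]. Extinction paths in more than one dimension generally have to be found numerically or perturbatively [7,8].

The closest analytical work is by Sandholm and Staudigl [9]. They took the noise level to zero before the population size to infinity, and solved the resulting control problem for a class of three-strategy coordination games under logit choice. Sandholm, Tran and Arigapudi [10] characterized such problems by maximal subsolutions of Hamilton–Jacobi equations. We also certify optimal paths by subsolutions, but we treat escape from coexistence, with bounds at each finite $w$. To our knowledge, the formula for $L$, the three regimes and the collapse of $\Lambda$ obtained below are new.

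Section II develops general bounds and treats the fMP, LMP and LUP. Section III solves the strong-selection problem for the FP with three strategies. Section IV gives games in which selection shortens coexistence, and Section V concludes. Two probabilistic lemmas are proved in the Appendix. Throughout, $c$ and $C$ without subscripts are positive constants. In Sections III and IV they do not depend on $w$.

## II. Moran and local update processes: monotonicity

### A. General treatment & results

The WKB Hamiltonian is

$$H(x,p)=\sum_{i\ne j}T_{ij}(x)\,(e^{p_i-p_j}-1). \tag{4}$$

It is convex in $p$, and $\mathbf b=\partial_pH(x,0)$ is the mean-field drift, with time in units of $N$. The *action* of a path is $\int\mathcal L\,dt$, where $\mathcal L(x,\dot x)=\sup_p[p\cdot\dot x-H]$. A *subsolution* is a locally Lipschitz function $S$ with $H(x,\nabla S)\le0$ almost everywhere. Gradients are taken in the hyperplane containing $\Delta$. Just outside $\Delta$, we replace the factors $x_i$ and $x_j$ in $T_{ij}$ by their positive parts.

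The next two lemmas adapt standard large-deviation arguments [11,12] to the absorbing boundary.

**Lemma 1.** *Let $U$ be locally Lipschitz with $U(x^*)=0$, let $h>0$, and put $K=\{x\in\Delta:U\le h\}$. Let $B$ be relatively open in $K$. Suppose that $H(x,\nabla U)$ is bounded above by a negative constant almost everywhere in a neighborhood of $K\setminus B$. Let $T'$ be the smaller of $T$ and the exit time from $K$. Then the process $X$ started at $x_N^*$ satisfies*

$$\mathbb E\,e^{NU(X_{T'})}\le e^{o(N)}\Big[1+\mathbb E\int_0^{T'}e^{NU(X_t)}1_B(X_t)\,dt\Big]. \tag{5}$$

*In particular, if $U\ge h$ on $\partial\Delta$ and $B=\{U<\epsilon\}$ with $0<\epsilon<h$, then $\Lambda_-\ge h-\epsilon$.*

We say that a route has *cost* at most $I$ if it is completed in time $O(N^2)$ with probability at least $e^{-N[I+o(1)]}$. A *move* of length $l$ converts a fraction $l$ of the population from one type $j$ to another type $i$. Its *work* is $W=\int[\Pi_j-\Pi_i]_+\,dl$. Routes are always stopped on reaching $\partial\Delta$, which can only reduce their cost.

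**Lemma 2.** *Fix an admissible $w$.*

*(a) A path in the open simplex can be followed to any accuracy at a cost no greater than its action.*

*(b) From the layer $\min_i x_i\le\eta\le\frac12$, the boundary is reached at cost $\omega(\eta)$, where $\omega(\eta)\to0$ as $\eta\to0$. The mean time spent in this layer before $T$ is at most $e^{N[\omega(\eta)+o(1)]}$.*

*(c) For the FP, a move costs at most $wW+2l\ln(e/l)$. A straight segment issuing from $x^*$, realized by interleaving two kinds of replacement, costs at most $wW+C$, with $C$ independent of $w$.*

*(d) If $\partial\Delta$ can be reached from every point at cost $I$, then $\Lambda_+\le I$.*

Suppose now that $x^*$ is globally asymptotically stable for $\dot x=\mathbf b$ in the open simplex. The converse Lyapunov theorem [13] gives a smooth proper function $F\ge0$ there, with $F(x^*)=0$ and $\mathbf b\cdot\nabla F<0$ elsewhere. On any compact set avoiding $x^*$, we then have $H(x,\eta\nabla F)\le-c\eta$ for small $\eta>0$.

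We claim that every subsolution $S\ge0$ on the open simplex with $S(x^*)=0$ satisfies

$$\Lambda_-\ge\liminf_{x\to\partial\Delta}S(x). \tag{6}$$

Take $h<h'$ below the right-hand side and $0<\theta,\eta<1$. Put

$$U=\min\{(1-\theta)S+\theta\eta F,\ (1-\theta)h'\}.$$

This function is constant near $\partial\Delta$. The shell $\epsilon\le U\le(1-\theta)h$ lies in the compact set $\{S\le h,\ S+F\ge\epsilon\}$, which avoids $x^*$ and does not depend on $\eta$. By convexity, $H(x,\nabla U)\le-c\theta\eta$ near the shell for small $\eta$. Lemma 1 gives $\Lambda_-\ge(1-\theta)h-\epsilon$, and (6) follows.

Let $V(x)$ be the infimum of the action over interior paths from $x^*$ to $x$. It is locally Lipschitz, and $V(x+tv)\le V(x)+t\mathcal L(x,v)+o(t)$ for every direction $v$. By Legendre duality it is a subsolution.

Conversely, from any interior point we may follow the flow almost to $x^*$, join a nearly optimal path into a thin boundary layer, and apply Lemma 2(b). Together with (6), this gives

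$$\Lambda_-=\Lambda_+=\liminf_{x\to\partial\Delta}V(x). \tag{7}$$

This number is finite by Lemma 2(b) with $\eta=\frac12$. It is positive by (6), applied to $S=\eta\min([F-1]_+,1)$ with small $\eta$.

### B. Applications

**Theorem 1.** *Let $s\ge2$, and let $x^*$ be globally asymptotically stable in the open simplex for the replicator equation. For the fMP, LMP and LUP, the two exponents (2) coincide and are strictly increasing in the admissible $w$.*

The hypothesis holds for every interior ESS [1].

*Proof.* For these rules $\mathbf b$ is a positive multiple of the replicator field, so (7) applies. Up to a positive factor, the Hamiltonian equals

$$H^w=H_0+wH_1,\qquad H_0=\sum_{i\ne j}x_ix_j[\cosh(p_i-p_j)-1]\ge0,$$

with $H_1$ independent of $w$. Let $w'>w$, and let $V$ be the minimal action at intensity $w$. At $p=\nabla V$ we have, almost everywhere,

$$H^{w'}(x,p)\le-(w'/w-1)H_0(x,p)\le0.$$

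On the compact interior set $\{V\le\Lambda(w)/2\}$, the gradient $p$ is bounded and $H_0\ge c|p|^2$. On this set, for $1\le\lambda\le2$,

$$H^{w'}(x,\lambda p)\le\lambda H^{w'}(x,p)+C(\lambda-1)|p|^2 .$$

The right-hand side is nonpositive for $\lambda\le1+\eta$ if $\eta$ is small. Hence $V+\eta\min(V,\Lambda(w)/2)$ is a subsolution at intensity $w'$. By (6), $\Lambda(w')\ge(1+\eta/2)\Lambda(w)$. ∎

## III. Fermi process: three regimes of strong selection

### A. General treatment & results

Let $s=3$, with indices modulo 3. For $\{i,j,k\}=\{1,2,3\}$, define

$$c_k=a_{ij}+a_{ji}-a_{ii}-a_{jj},\qquad g_k=\tfrac12(c_i+c_j-c_k),$$

$$\kappa=\tfrac12\sum_k(a_{k,k+1}-a_{k+1,k}),\qquad D=g_1g_2+g_2g_3+g_3g_1+\kappa^2.$$

We label the strategies so that $\kappa\ge0$. Potential games are those with $\kappa=0$. The payoff differences are

$$d_k\equiv\Pi_{k+1}-\Pi_{k-1}=-c_ky_{k+1}-(g_{k-1}+\kappa)y_k. \tag{8}$$

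In this section we assume $c_1,c_2,c_3,D>0$. Every interior ESS satisfies this, because $y\cdot Ay=-\sum_k g_ky_k^2$. Put

$$\mu_k=\frac{[g_{k-1}+\kappa]_+}{c_k},\qquad \Gamma=\mu_1\mu_2\mu_3. \tag{9}$$

When $\Gamma<1$, also put

$$\zeta_{k+1}=\frac{\mu_k+\mu_k^2\mu_{k-1}+\mu_k^2\mu_{k-1}^2\mu_{k+1}}{1-\Gamma^2},\qquad \sigma_k=\frac{c_k+2\kappa\zeta_k}{D},\qquad L_k=\frac{(x_k^*)^2}{2\sigma_k}. \tag{10}$$

**Theorem 2.** *Consider the three-strategy FP with an interior fixed point and $c_1,c_2,c_3,D>0$. For all $w\ge1$:*

*(i) If $\Gamma<1$, then $Lw\le\Lambda(w)\le Lw+C$, where $L=\min_kL_k$.*

*(ii) If $\Gamma=1$, then $c\sqrt w\le\Lambda(w)\le C\sqrt w$.*

*(iii) If $\Gamma>1$, then $\Lambda(w)\le C$. If $x^*$ is an ESS, also $\Lambda(w)\ge c$.*

To interpret $\Gamma$, let $E_k$ be the line $d_k=0$. The *relaxation* $R_k$ is the move to $E_k$ at fixed $y_k$. Since $c_k>0$, it replaces the worse of two strategies by the better one and requires no work. If all $\mu_k>0$, then $y_{k+1}=-\mu_ky_k$ on $E_k$. A *round* $R_2,R_3,R_1$ therefore sends $y\in E_1$ to $-\Gamma y$. For $\Gamma>1$, the population can spiral outward through imitation of better strategies alone.

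#### 1. A subsolution for $\Gamma<1$

Suppose $\Pi_i\ge\Pi_j$, and set $z=w(\Pi_i-\Pi_j)$ and $q=p_j-p_i$. The pair $\{i,j\}$ contributes $x_ix_j\varphi(q,z)$ to (4), where

$$\varphi(q,z)=-\frac{(1-e^{-q})(1-e^{q-z})}{1+e^{-z}}. \tag{11}$$

This is negative for $0<q<z$ and vanishes at the endpoints. We therefore look for a function $U$ such that

$$0\le(\partial_j-\partial_i)U\le\Pi_i-\Pi_j\quad\text{whenever }\Pi_i\ge\Pi_j. \tag{12}$$

Equation (10) solves the recursion $\zeta_{k+1}=\mu_k+\mu_k^2\zeta_k$. Using $D=c_kc_{k+1}-g_{k-1}^2+\kappa^2$, we obtain

$$\sigma_k\ge \frac{c_k}{D},\qquad \sigma_{k+1}=\begin{cases}\mu_k^2\sigma_k+1/c_k,&\mu_k>0,\\ c_{k+1}/D,&\mu_k=0.\end{cases} \tag{13}$$

The lines $E_k$ cut the plane into six sectors. We define $U$ on the sector $\Pi_1\ge\Pi_3\ge\Pi_2$. It is defined on the others by shifting indices cyclically and by $U(-y)=U(y)$.

Write $\alpha=-y_1$, $\beta=y_2$, $m=g_3+\kappa$ and $n=g_3-\kappa\le m$. The two payoff gaps, both nonnegative in this sector, are

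$$u=\Pi_1-\Pi_3=c_2\alpha-n\beta,\qquad v=\Pi_3-\Pi_2=c_1\beta-m\alpha.$$

Inverting these relations gives

$$D\alpha=c_1u+nv,\qquad D\beta=mu+c_2v. \tag{14}$$

With $P=\partial_\alpha U$ and $Q=\partial_\beta U$, condition (12) reads $0\le P\le u$ and $0\le Q\le v$. The condition for the third pair is the sum of these two.

*Case $m>0$.* Set

$$U=\begin{cases}\dfrac{\alpha^2}{2\sigma_1}+\dfrac{v^2}{2c_1},&\alpha\ge\mu_1\sigma_1v,\\[2mm] \dfrac{\beta^2}{2\sigma_2},&\alpha\le\mu_1\sigma_1v.\end{cases} \tag{15}$$

On the dividing ray, $\beta=\mu_1\alpha+v/c_1=\sigma_2v$, and both expressions equal $\sigma_2v^2/2$. In the first region $Q=v$ and

$$0\le P=\frac{\alpha}{\sigma_1}-\mu_1v\le\frac{D\alpha-nv}{c_1}=u.$$

In the second region $P=0$ and $0\le Q=\beta/\sigma_2\le v$. By (13) and (14), the ray $v=0$ belongs to the first region and the ray $u=0$ to the second.

*Case $m\le0$.* Set

$$U=\max\Big\{\frac{[\alpha]_+^2}{2\sigma_1},\ \frac{[\beta]_+^2}{2\sigma_2}\Big\}. \tag{16}$$

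Here $n\le m\le0$, so $\alpha$ and $\beta$ are both nonpositive only at the apex of the sector. Where the first term is larger, $Q=0$ and $0\le P\le D\alpha/c_1\le u$. Where the second is larger, $P=0$ and $0\le Q\le D\beta/c_2\le v$. By (14), $\alpha\ge0\ge\beta$ on $v=0$, and $\beta\ge0\ge\alpha$ on $u=0$.

In both cases $U=y_k^2/(2\sigma_k)$ on $E_k$. The pieces therefore join into a locally Lipschitz function, homogeneous of degree two, that satisfies (12). By (12), its minimum along any line $y_k=\text{const}$ is attained on $E_k$. Hence

$$U(y)\ge\frac{y_k^2}{2\sigma_k}\qquad(k=1,2,3). \tag{17}$$

In particular, $U\ge L$ on $\partial\Delta$. Euler's identity $P\alpha+Q\beta=2U$ also gives $P+Q\ge c|y|$.

Now fix $0<\theta<1$ and take $p=\theta w\nabla U$. Every pair contributes a nonpositive term to $H$. The term of the best and worst strategies is bounded away from zero on compact interior sets avoiding $x^*$. Applying Lemma 1 at levels below $\theta wL$ and letting $\theta\to1$ gives $\Lambda\ge Lw$.

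#### 2. A matching route for $\Gamma<1$

Consider the point of $E_2$ with $y_2=Y$. If $\mu_1>0$, we reach it from the point of $E_1$ with $y_1=-\mu_1\sigma_1Y/\sigma_2$. First move at fixed $y_1$ until $y_2=Y$, and then apply $R_2$. By (13), the first move has length $|Y|/(c_1\sigma_2)$. Its payoff gap grows from zero at rate $c_1$, so

$$W=\frac{Y^2}{2c_1\sigma_2^2}=\frac{Y^2}{2\sigma_2}-\frac{y_1^2}{2\sigma_1}.$$

The work thus equals the increase of $U$.

If $\mu_1=0$, we go straight from $x^*$ along $E_2$ instead, interleaving $2\leftrightarrow3$ and $1\leftrightarrow3$ replacements. Their payoff gaps are $D|y_2|/c_2$ and $0$. The work is $DY^2/(2c_2)=Y^2/(2\sigma_2)$, again the increase of $U$.

Choose $k$ with $L_k=L$, and iterate this construction backward from the point of $E_k$ with $x_k=0$. If some $\mu_i$ vanishes, the construction ends at $x^*$ within three steps. Otherwise every three steps reduce the amplitude by the factor $\Gamma$, and we stop within distance $1/w$ of $x^*$. The lengths decrease geometrically, so $\sum l\ln(e/l)\le C$. By Lemma 2(c), the route costs at most $Lw+C$.

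It remains to reach the start of this route from an arbitrary point. If all $\mu_i>0$, repeated rounds contract by the factor $\Gamma$. If, say, $\mu_1=0$, alternating $R_1$ and $R_2$ contracts by the factor $mn/(c_1c_2)\in[0,1)$. Either procedure comes within $1/w$ of $x^*$, or meets $\partial\Delta$, with no work and at bounded cost. Two moves of length $O(1/w)$ complete the connection. Lemma 2(d) now proves (i).

#### 3. The case $\Gamma>1$

From any point, relax to $E_1$. Make a move of length $1/w$ at fixed $y_1$ that increases $|y_2|$, and then repeat rounds. The amplitude grows geometrically until the boundary is met, so the total cost is bounded independently of $w$.

For the lower bound, suppose that $x^*$ is an ESS. We use a local version of the integrability argument for stable games [14]. Put $t_{ij}=\tanh[w(\Pi_i-\Pi_j)/2]$. Then $\mathbf b=\sum_{i<j}x_ix_jt_{ij}(e_i-e_j)$, where the $e_i$ are the unit vectors. Let $\mathbf b^*$ be the same sum with weights $x_i^*x_j^*$, and define

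$$\Psi=\frac2w\sum_{i<j}x_i^*x_j^*\ln\cosh\frac{w(\Pi_i-\Pi_j)}2.$$

Then $\nabla\Psi\cdot v=\mathbf b^*\cdot Av$ for tangent vectors $v$. The component of $\mathbf b^*$ belonging to the best strategy shows that $|\mathbf b^*|\ge c\max|t_{ij}|$. Hence $|\mathbf b-\mathbf b^*|\le C|y||\mathbf b^*|$, and

$$H(x,\theta\nabla\Psi)\le\theta|\mathbf b^*|^2(-c+C|y|+C\theta).$$

For small fixed $r$ and $\theta$, this is negative on $0<|y|\le r$. Since $\Psi\ge c$ for $|y|\ge r$ and $w\ge1$, Lemma 1 completes (iii).

#### 4. The case $\Gamma=1$

Relax to $E_1$. Before each round, make a move of length $w^{-1/2}$ at fixed $y_1$ that increases $|y_2|$. Its work is $c_1/(2w)$. Each round then has bounded cost and increases $|y_1|$ by $\mu_2\mu_3w^{-1/2}$. This gives $\Lambda\le C\sqrt w$.

For the lower bound, note that $\kappa>0$, since $\kappa=0$ implies $\Gamma\le1/8$. Keep $x^*$ and the $g_k$ fixed, and replace $\kappa$ by $\kappa-\epsilon$. Here $\epsilon=\delta/\sqrt w$, with $\delta$ a small constant.

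In the modified game $1-\Gamma$ has order $\epsilon$, so every $\sigma_k$ has order $1/\epsilon$. By (15) and (17), its function $U_\epsilon$ satisfies

$$U_\epsilon\ge c\epsilon|y|^2,\qquad c\epsilon|y|\le P+Q\le C\epsilon|y|.$$

Since $D\ne0$, there is a linear map $M=I+O(\epsilon)$ such that the modified payoff differences at $My$ equal the original ones at $y$. Put $S(y)=\frac w2U_\epsilon(My)$ and $\xi=w\epsilon|y|$. At $p=\nabla S$, each pair in (11) has

$$q=q_0+O(\epsilon\xi),\qquad 0\le q_0\le z/2.$$

We work in a fixed ball $|y|\le r$ inside the open simplex.

For the best and worst strategies, $c\xi\le q\le3z/4$ and $z\ge cw|y|$. Thus

$$\varphi\le-c\min(\xi,1)\min(w|y|,1).$$

For the other two pairs, $q$ lies within $C\epsilon\xi$ of the interval $[0,z]$. Moreover, $\epsilon\xi=\delta^2|y|\le\delta\min(\xi,1)$. Thus (11) gives

$$\varphi\le C\delta\min(\xi,1)\min(w|y|,1).$$

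For small $\delta$, the negative term dominates at every $y\ne0$ in the ball. Lemma 1 yields $\Lambda\ge cw\epsilon r^2=c\delta r^2\sqrt w$. This proves (ii) and completes the proof of Theorem 2. ∎

### B. Applications

#### 1. Which strategy fixates

**Corollary.** *In case (i), suppose that $L_3<\min(L_1,L_2)$. Fix a sufficiently large $w$ and start at $x_N^*$. With probability tending to one as $N\to\infty$, strategy 3 disappears first. With probability tending to one, strategy 1 then fixates if*

$$\hat x=x_1^*+\frac{g_2+\kappa}{c_3}\,x_3^*$$

*exceeds $\frac12$, and strategy 2 fixates if $\hat x<\frac12$.*

*Proof.* Choose $L_3<h<\min(L_1,L_2)$. By (17), $x_1$ and $x_2$ are bounded below on $K=\{U\le h\}$. Apply (5) to $\theta wU$, with

$$B=\{U<\epsilon\}\cup\{x_3<\eta,\ U<L_3+\epsilon\}.$$

To check the hypothesis, inspect (15), (16) and their cyclic shifts. On each closed piece, $(\partial_1-\partial_2)U$ vanishes only where $U=y_3^2/(2\sigma_3)$. So the pair $\{1,2\}$ makes $H$ uniformly negative near the part of $K\setminus B$ with $x_3<\eta$. On the rest of $K\setminus B$, the best and worst strategies do so.

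Bound the time spent in the two parts of $B$ by Theorem 2(i) and Lemma 2(b). Letting $\epsilon,\eta\to0$ and $\theta\to1$, we find that the probability of leaving $K$ by time $T$ is at most

$$e^{-N[(h-L_3)w-C-o(1)]}.$$

For large $w$, therefore, $X_T$ lies in $K$ with probability tending to one. This forces $x_3=0$, with $x_1$ and $x_2$ bounded below.

The point $(\hat x,1-\hat x,0)$ lies on $E_3$ and has $U=L_3$, so $0<\hat x<1$ by (17). The remaining pair thus plays an anti-coordination game with fixed point $\hat x$. In the two-strategy FP, started away from the endpoints, the strategy in the majority at the fixed point fixates with probability tending to one [4]. ∎

#### 2. Cyclic anti-coordination games

Take $a_{kk}=0$, $a_{k,k+1}=a$ and $a_{k+1,k}=b$, with $a\ge b>0$. The center of the simplex is an ESS. Every pair plays an anti-coordination game with minority frequency $b/(a+b)$. Here $\mu_k=(2a-b)/(a+b)$, and Theorem 2 gives

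$$\Lambda(w)=\begin{cases}\dfrac{a(2b-a)}{6(a+b)}\,w+O(1),&a<2b,\\[2mm] \Theta(\sqrt w),&a=2b,\\ \Theta(1),&a>2b.\end{cases} \tag{18}$$

The three-strategy barrier therefore grows linearly exactly when the minority frequency in each pair exceeds one third. By (3), the barrier of each isolated pair is linear for all $a$ and $b$.

The linear-noise approximation gives the Gaussian action $w(a+b)|y|^2/4$, whose minimum on the boundary is $w(a+b)/24$. For $a<2b$, its slope exceeds the true one by

$$\frac{(5a-b)(a-b)}{24(a+b)},$$

and it misses the transition at $a=2b$. In this family, the coincidence noted in Ref. [4] survives at strong selection only for the potential game $a=b$.

## IV. Fermi process: selection can shorten coexistence

The next result shows that Theorem 1 fails for the FP.

**Theorem 3.** *For every sufficiently small fixed $\epsilon>0$, the game*

$$A=\frac15\begin{pmatrix}0&1-10\epsilon&-2+24\epsilon\\-1-10\epsilon&0&2+24\epsilon\\2+\epsilon&-2+\epsilon&0\end{pmatrix},\qquad x^*=\tfrac15(2,2,1),$$

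*satisfies the hypothesis of Theorem 1. Nevertheless, for the FP and all $w\ge2$,*

$$\frac cw\le\Lambda(w)\le\frac{C\ln w}{w}.$$

*Proof.* Here $\kappa=1$, $(c_1,c_2,c_3)=\epsilon(5,5,-4)$ and $D=1+O(\epsilon^2)$. The matrix is of rock–paper–scissors type with zero diagonal. For such games, Zeeman's theorem states that $x^*$ is globally stable for the replicator equation exactly when $x^*\cdot Ax^*>0$ [1, Sec. 7.7]. In our case $x^*\cdot Ax^*=4\epsilon/25$.

*Lower bound.* The replicator Jacobian $J$ at $x^*$ has trace $-4\epsilon/25$ and determinant $x_1^*x_2^*x_3^*D>0$. So there is a positive definite quadratic form $F$ with $\nabla F\cdot Jy=-|y|^2$. The FP drift is $\frac w2Jy+O(w|y|^2+w^3|y|^3)$. For $|y|\le r/w$, it follows that

$$H(x,\theta w\nabla F)\le\theta w^2|y|^2\big(-\tfrac12+Cr+C\theta\big).$$

Taking $r$ and $\theta$ small, Lemma 1 gives $\Lambda\ge c/w$.

*The limiting flow.* For the upper bound we follow the imitate-the-better flow [1,15],

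$$\dot x_k=x_k(x_{k+1}s_{k-1}-x_{k-1}s_{k+1}),\qquad s_k=\operatorname{sgn}d_k. \tag{19}$$

Call the best and worst strategies *extreme*. They obey $\dot x_k=\pm x_k(1-x_k)$.

By (8), $d_k=-y_k+O(\epsilon|y|)$. Suppose that $k$ is extreme and $|d_k|\le1/20$. Then $\dot d_k=-\dot x_k+O(\epsilon)$ has a fixed sign within the sector, and $|\dot d_k|\ge c$. Orbits therefore cross the rays transversally, entering each sector through one ray and leaving through the other.

No orbit stays in a sector forever. Otherwise it would approach the vertex of its best strategy, and at that vertex another strategy is strictly better.

*Outward spiraling.* By (19), the quantity

$$G=-\sum_ks_k\ln(x_k/x_k^*)$$

is constant within each sector. It equals $\sum_k|\ln(x_k/x_k^*)|$ up to $O(\epsilon|y|)$.

At a crossing of $E_k$, label the other two strategies so that $y_i>0$ and $y_j=-t<0$. Equation (14) gives $y_k=-c_kd_{k-1}/D$, and the new value of $s_k$ is $-s_{k-1}$. So $G$ jumps by

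$$2s_{k-1}\ln(x_k/x_k^*)=-\frac{2c_k}{x_k^*}\,t\,[1+O(\epsilon)].$$

At this crossing, $G=\ln(1+t/x_i^*)-\ln(1-t/x_j^*)+O(\epsilon t)$. Solving for $t$ gives

$$t=t_{ij}(G)[1+O(\epsilon)],\qquad t_{ij}(G)=\frac{e^G-1}{1/x_i^*+e^G/x_j^*}.$$

The errors are uniform, because $t_{ij}$ is Lipschitz and comparable to $\min(G,1)$. For the same reason, we may use the value of $G$ at the start of a full turn for all six of its crossings.

Put $l=t_{12}+t_{21}$ and $l'=t_{13}+t_{31}=t_{23}+t_{32}$. Then

$$\frac{l'}l=\frac{3(1+e^G)^2}{4(1+e^G)^2+2e^G}\le\frac34.$$

Over one turn, $G$ therefore increases by

$$2\epsilon(20l-25l')+O\big(\epsilon^2\min(G,1)\big)\ge c\epsilon\min(G,1).$$

Consequently, every orbit starting at $|y|\ge1/w$ reaches $\min_ix_i\le w^{-2}$ within $O(\ln w)$ turns.

*Cost of following the flow.* If nonnegative rates $\nu_{ij}$ produce the velocity $\dot x$, then

$$\mathcal L\le\sum_{i\ne j}\big[\nu_{ij}\ln(\nu_{ij}/T_{ij})-\nu_{ij}+T_{ij}\big].$$

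Choosing $\nu_{ij}=x_ix_j1_{\{\Pi_i>\Pi_j\}}$ gives, along (19),

$$\mathcal L\le\sum_kx_{k+1}x_{k-1}\ln(1+e^{-w|d_k|})\le e^{-w\min_k|d_k|}\sum_{i<j}x_ix_j.$$

The minimum is attained at an extreme strategy. During one passage through a sector, the times at which it is at most $1/20$ contribute $O(1/w)$, because $|\dot d_k|\ge c$ there. The remaining times contribute at most $2e^{-w/20}$. Indeed, $\sum_{i<j}x_ix_j$ is at most the sum of the speeds of the two extreme frequencies, and both frequencies are monotone.

The whole spiral thus costs $O(w^{-1}\ln w)$. We add, if needed, an initial move of length $O(1/w)$ away from $x^*$, and a final move of length $O(w^{-2})$ to the boundary. By Lemma 2(c), these obey the same bound. Lemma 2(d) completes the proof. ∎

## V. Summary and Conclusion

The four update rules, which agree qualitatively for two strategies, separate once there are three. In the fMP, LMP and LUP, lowering $w$ amounts to adding neutral replacements, and this always lowers the barrier around a globally stable fixed point.

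In the FP, strong selection suppresses the imitation of worse strategies, but it leaves the order of encounters random. With three strategies, fluctuations of that order can suffice for extinction, even from an ESS. The number $\Gamma$ decides when they do. Below the threshold, Eq. (10) gives the barrier up to a bounded error. Barring ties, it also identifies the first strategy to be lost and the eventual winner at large $w$.

We have not computed pre-exponential factors or extended Eq. (10) to four or more strategies. The games of Theorem 3 have $c_3<0$ and hence no interior ESS. We do not know whether the Fermi exponent can decrease with $w$ in a game that has one.

## Appendix

*Proof of Lemma 1.* Let $U_\delta$ be a mollification of $U$ at scale $\delta$. Near $\Delta$ it satisfies $|U_\delta-U|\le C\delta$ and $|\nabla U_\delta|\le C$. Since $H$ is convex in $p$ and continuous in $x$, we have $H(x,\nabla U_\delta)\le-c$ on $K\setminus B$ for small $\delta$.

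The generator of the process, applied to $e^{NU_\delta}$, equals

$$e^{NU_\delta}\big[H(x,\nabla U_\delta)+O_\delta(1/N)\big].$$

For large $N$, this is nonpositive on $K\setminus B$ and at most $Ce^{NU_\delta}$ on $B$. Dynkin's formula gives (5) with a factor $Ce^{CN\delta}$, and $\delta$ is arbitrary. Under the additional assumptions of the lemma, (5) becomes $e^{Nh}\le e^{o(N)}(1+e^{N\epsilon}\,\mathbb ET)$. ∎

*Proof of Lemma 2.* (a) We use the sample-path lower bound for jump processes with finitely many jump directions and bounded Lipschitz log-rates [12, Ch. 5]. It states that, if the initial states converge to the start of a path with action $I$, then any tube around the path has probability at least $e^{-N[I+o(1)]}$. Our rates satisfy these hypotheses after modification outside a compact interior set.

For (b) and (c) we prescribe the successive jumps. Before $T$, the total jump rate is at least $c/N$. Conditionally on any sequence of $O(N)$ jumps, its duration is therefore $O(N^2)$ with probability at least $\frac12$.

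(b) If $x_i\le\frac12$, the next jump removes an individual of type $i$ with probability at least $cx_i$. Removing all $n\le\eta N$ of them in succession has probability at least $c^nn!/N^n\ge(c\eta/e)^{\eta N}$. Restarting this attempt at successive visits to the layer gives the bound on the occupation time.

(c) In the FP the total jump rate is $\sum_{i<j}x_ix_j\le\frac12$. So the next jump replaces a $j$ by an $i$ with probability at least

$$x_ix_j\,e^{-w[\Pi_j-\Pi_i]_+}.$$

Over a move of $n=lN$ jumps, the products of the $x_i$ and of the $x_j$ are each at least $n!/N^n\ge(l/e)^{lN}$. The remaining exponent is a Riemann sum for $NwW$.

On a ray from $x^*$ that meets the boundary at parameter $t=1$, we have $x_i\ge(1-t)x_i^*$. Along a lattice staircase following this ray, the sum of $\ln[1/(x_ix_j)]$ is therefore at most $CN$. Rounding a fixed finite route to the lattice changes its cost by $o(1)$, and any remaining distance to the boundary is covered by (b).

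(d) Choose initial states minimizing $\Pr(T\le N^3)$ and pass to convergent subsequences. The hypothesis shows that this minimum is at least $e^{-N[I+o(1)]}$. The Markov property then gives $\max_x\mathbb E_xT\le N^3e^{N[I+o(1)]}$. ∎
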